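# The Networked Competitive Multi-Virus SIR Model: Indistinguishable Epidemics and Limits of Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete-time networked multi-virus SIR model with aggregated symptom measurements, distinct healing rates guarantee that $m$ measurements determine the levels of $m$ viruses when nobody is susceptible. This paper shows how that guarantee fails when susceptible individuals are present and their levels are not monitored over time. First, for every small sampling parameter, we give closed-form epidemics on the infinite line that contain different viruses and have identical outputs. On a finite segment, their outputs stay exponentially close for a time proportional to its length. Second, we prove that finite two-virus networks can run polynomial recurrences exactly. Consequently, even if the initial susceptible levels are known and below a given $\varepsilon$, the outputs may never determine the state. They may also determine it only after a number of measurements that is a tower of $\Omega_\varepsilon(n)$ exponentials, where $n$ is the number of nodes. These two-virus networks satisfy all standing assumptions of the model, but they are coarsely sampled and not strongly connected.

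**Keywords:** epidemics on networks, nonlinear observability, state estimation

## 1. Introduction

When diseases with similar symptoms circulate together, health authorities often see only the total number of symptomatic people in each region. In this paper, we study the limits on what these totals reveal about competing susceptible-infected-recovered (SIR) epidemics.

Zhang, Gracy, Başar and Paré (2022) introduced a networked model for this situation. They proved that $m$ consecutive outputs determine the levels of $m$ viruses if the healing rates at each node are distinct and nobody is susceptible. In their simulations, with susceptible individuals present, a Luenberger observer finds the infection levels before the epidemic ends. The extended version (Zhang et al., 2023) analyzes the observer, but its observability theorem still requires zero susceptible levels. One might hope that distinct healing rates suffice in general, perhaps with a window as long as the state dimension.

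Observability of polynomial systems was studied by Sontag (1979). The length of the required window is related to the number of initial zeros of a polynomial recurrence. Novikov and Yakovenko (1999) obtained tower-type bounds for the latter in a class of polynomial maps, and Clemente et al. (2022) showed that deciding whether all terms vanish is PSPACE-hard. The SIR model is far more rigid than the systems in those works. Its states are nonnegative, its susceptible levels only decrease, its infections die out, and its total rates are bounded.

We establish three limits, all for models with distinct healing rates.

1. On the infinite line, with spatially uniform rates and any small sampling parameter, the output need not reveal which virus is spreading (Theorem 1). The observer is not given the susceptible levels.
2. On a finite, coarsely sampled two-virus network, two epidemics can differ at all times and have identical outputs, although they start from the same arbitrarily small susceptible levels (Corollary 2).
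3. In the same setting, a state can be observable and still require a tower of exponentially many measurements (Corollary 3).

The last two results follow from an exact simulation of polynomial recurrences inside the model (Theorem 2).

Several ingredients have precedents. Epidemic traveling waves are classical (Diekmann, 1978), and our formulas have the form of lattice solitons (Hirota and Satsuma, 1976). Representing a signed quantity by two nonnegative ones is standard in chemical computation (Oishi and Klavins, 2011; Fages et al., 2017). The use of monomials as state variables comes from Lotka–Volterra embeddings (Brenig, 1988). We claim no novelty for tower growth in unrestricted recurrences.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\rho(A)$ for the spectral radius of $A$. For a sequence $v$, we set $v^+[t]=v[t+1]$. Sequences are multiplied pointwise. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

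## 2. Background

This section recalls the model, poses our questions, and collects three facts.

### 2.1 System Model

Let $s_i$, $x_i^k$ and $r_i$ be the fractions of node $i$ that are susceptible, infected with virus $k\in[m]$, and recovered. The *force* of virus $k$ on node $i$ is $u_i^k=\sum_j\beta_{ij}^kx_j^k$. With sampling parameter $h>0$, the model is

$$
\begin{aligned}
s_i^+&=s_i\Big(1-h\sum_k u_i^k\Big), & (x_i^k)^+&=(1-h\gamma_i^k)x_i^k+hs_iu_i^k,\\
r_i^+&=r_i+h\sum_k\gamma_i^kx_i^k, & y_i&=\sum_kc_i^kx_i^k .
\end{aligned}\tag{1}
$$

We use the assumptions of Zhang et al. (2022), including the hypothesis of their observability theorem.

**Assumption 1.** At each node, the initial fractions are nonnegative and sum to one.

**Assumption 2.** $\beta_{ij}^k\ge0$ and $\gamma_i^k>0$.

**Assumption 3.** $h\sum_{k,j}\beta_{ij}^k\le1$ and $h\sum_k\gamma_i^k\le1$ for every $i$.

**Assumption 4.** $c_i^k\in(0,1]$.

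**Assumption 5.** For every $i$, the rates $\gamma_i^1,\dots,\gamma_i^m$ are distinct.

A model satisfying Assumptions 2–5 is called *admissible*. Initial states always satisfy Assumption 1, and the observer knows all parameters.

### 2.2 Problem Formulation

**Definition 1.** The *observation window* $W(X)$ of an initial state $X$ is the least $W$ such that every initial state with the same $s[0]$ and the same $y[0],\dots,y[W-1]$ has the same infection levels as $X$. If there is no such $W$, then $W(X)=\infty$.

We consider the following questions for admissible models.

(i) Does the output reveal which virus is spreading?

(ii) Is $W(X)$ finite, at least when the susceptible levels are small and the healing rates are far apart?

(iii) When $W(X)$ is finite, how large can it be?

### 2.3 Preliminaries

**Lemma 1** (Zhang et al., 2022, Lemma 1). Under Assumptions 1–3, the fractions at each node remain nonnegative and sum to one.

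**Lemma 2** (Zhang et al., 2022, Theorem 2). In an admissible model, $W(X)\le m$ if $s[0]=0$.

**Lemma 3.** If $A$ is nonnegative and $\rho(A)<\theta$, then $Au<\theta u$ entrywise for some positive vector $u$.

*Proof:* Take $u=(\theta I-A)^{-1}\mathbf 1$. ∎

## 3. Traveling Wave Analysis

This section answers question (i). We exhibit one prevalence profile that is, up to scale, an exact solution for many healing rates. The symbols introduced here are used only in this section.

**Theorem 1.** Fix $\lambda>0$ and distinct numbers $g_1,\dots,g_m>\lambda$. For every sufficiently small $h$, there is an admissible, translation-invariant, finite-range model on the node set $\mathbb Z$ with the following properties.

1. The healing rates are $\gamma^k=g_k+O(h)$, the graph of each virus is strongly connected, and $\sum_j\beta_{ij}^k\le B$ for a constant $B$ independent of $h$.
2. There are $m$ trajectories with the same output at every node and every time, the $k$-th of which contains only virus $k$.
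3. In the $k$-th trajectory, each susceptible level falls from $1$ at $t=-\infty$ to $\big(\frac{g_k-\lambda}{g_k+\lambda}\big)^2+O(h)$ at $t=+\infty$.

*Proof:* Put $a=e^{\lambda h}$, $E_t=1+a^t$ and $\Phi_t=a^t/E_t$. For virus $k$, let $d$ be an integer nearest to $\frac1{\lambda h}\log\frac{g_k+\lambda}{g_k-\lambda}$, and define

$$
h\gamma^k=\frac{(a-1)(a^d+1)}{a^{d+1}-1},\qquad
A_k=\frac{1-a^{-2d}}{h\gamma^k},\qquad
b=\frac{(a^2-1)(a^d-1)}{a^{d+2}-1}.
$$

Set $h\beta_{ij}^k=b/A_k$ for $-1\le j-i\le d$, and $\beta_{ij}^k=0$ otherwise. Let

$$
S_t=\frac{E_{t-d}E_{t-d+1}}{E_tE_{t+1}} .
$$

Since $A_k(a-1)=(1-a^{-d})(a-a^{-d})$, clearing denominators gives

$$
S_t+A_k(\Phi_{t+1}-\Phi_t)+h\gamma^kA_k\Phi_t=1.\tag{2}
$$

Also,

$$
1-\frac{S_{t+1}}{S_t}=\frac{a^t(a^2-1)(1-a^{-d})}{E_{t-d}E_{t+2}}=b\,(\Phi_{t+2}-\Phi_{t-d}).\tag{3}
$$

Now take all other viruses to be absent, and

$$
s_i[t]=S_{t-i},\qquad x_i^k[t]=A_k(\Phi_{t-i+1}-\Phi_{t-i}),\qquad r_i[t]=h\gamma^kA_k\Phi_{t-i}.
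$$

These quantities are positive and sum to one by (2). The force telescopes to $hu_i^k[t]=b(\Phi_{t-i+2}-\Phi_{t-i-d})$, so (3) is the equation for $s_i$. The equation for $r_i$ is immediate, and the one for $x_i^k$ follows because the sum is conserved.

With $c_i^k=(\min_lA_l)/A_k$, the output does not depend on $k$. As $h\to0$, we have $\gamma^k=g_k+O(h)$ and $\sum_j\beta_{ij}^k=(d+2)b/(hA_k)=O(1)$. Hence the model is admissible for small $h$. Finally, $S_{-\infty}=1$ and $S_{+\infty}=a^{-2d}$. ∎

**Corollary 1.** Restrict this model and its $m$ states at time $0$ to the nodes $|i|\le n$. The resulting outputs differ by at most $e^{-\lambda hn/2}$ at every node, for $0\le t\le\lambda n/(2\lambda+4B)$.

*Proof:* We have $x_j^k[t]\le a^{1-|t-j|}$, so each deleted node has level at most $a^{t-n}$ when $0\le t\le n$. Let $e[t]$ be the largest deviation of $s_i$ or $x_i^k$ from the exact wave. By (1) and Lemma 1,

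$$e[t+1]\le(1+2hB)e[t]+hBa^{t-n}.$$

Thus $e[t]\le\frac12a^{t-n}\big((1+2hB)^t-1\big)\le\frac12e^{-\lambda hn/2}$ in the stated range. ∎

**Remark 1.** An observer that sees only $y$, with exponentially small noise, therefore cannot name the virus while the wave crosses a fixed fraction of the network. The $m$ states have different susceptible levels at time $0$. In the rest of the paper, we give $s[0]$ to the observer and seek exact agreement on finite networks.

## 4. Circuit Construction

This section builds sequences that carry out a computation and can be produced by the model. A signed *signal* $v$ will be stored as two infection levels proportional to $\chi\pm v$, where $\chi$ is a positive *carrier*. Susceptible levels will act as multiplicative *gains*. The main difficulty is to copy and erase signals exactly, although every gain keeps decreasing.

Fix $\varepsilon\in(0,1/2)$ and an integer $Q\ge8/\varepsilon$. Put

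$$\theta=1/Q,\qquad L=100,\qquad q=\theta^L.$$

Write $t=L\tau+\ell$ with $0\le\ell<L$. We call $\ell$ the *phase* of $t$, and denote its indicator sequence by $1_\ell$.

**Definition 2.** A *circuit* consists of a carrier $\chi>0$, signals $v_1,\dots,v_K$, and, for each $i\in[K]$, a list of positive gains $\sigma_{i1},\dots,\sigma_{i\nu}$ with $\sigma_{ij}[0]\in[1/2,2]$. Let $V$ be the span of the signals, let $\bar\sigma_i=\frac1\nu\sum_j\sigma_{ij}$, and let $\mathcal C=\{\lambda\chi+v:\lambda>0,\ v\in V\}$. We require the following.

- **(C1)** $\sigma_{ij}^+=\sigma_{ij}(1-U_{ij})$ with $U_{ij}\in\mathcal C$.
- **(C2)** $v_i^+=\frac1\nu\sum_{j,l}a_{ijl}\,\sigma_{ij}v_l$, where the matrix $A_{il}=\max_j|a_{ijl}|$ satisfies $\rho(A)<\theta$.
- **(C3)** $V$ contains $\chi^+-\theta\chi$ and $\chi\chi^+$. For each $i$, the space $\sum_j\sigma_{ij}V$ contains $V$ and $(\bar\sigma_i-1)\chi$.
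- **(C4)** The sequences depend on a small parameter $z_0>0$, but the coefficients in all these linear relations do not. As $z_0\to0$, we have $\sup_t\chi[t]\to0$ and $v_i[0]/\chi[0]\to0$.

**Lemma 4.** There is a circuit, depending only on $\varepsilon$, with the following properties. Every signal is supported on one phase. All signals have the same list of gains, consisting of a family $\mathcal S$ and two extra copies of one member $T_1\in\mathcal S$. The gains tend to $1$ uniformly as $z_0\to0$. At each phase, the constant $1$ is a fixed linear combination of the members of $\mathcal S$.

*Proof:* *Step 1: The gains.* Define

$$
\phi_1=1+\frac z{10},\quad\phi_2=1+\frac z5,\quad\phi_3=1+z^2,\quad\phi_4=1-z^2,
$$

$$
g=1-(1-q)\phi_1\phi_2\phi_3\phi_4,\qquad f=zg .
$$

Each $\phi_i$ divides $f-z$. Hence $\phi_i\circ f=\phi_i\psi_i$ for a polynomial $\psi_i$ of degree $6\deg\phi_i$, and

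$$\psi_i=1-(1-q)\phi_i'(0)z+O(z^2).$$

Let $z_{\tau+1}=f(z_\tau)$. Since $g(0)=q$, this sequence is positive and decreases to zero when $z_0$ is small. From now on, $z$ also denotes the sequence $t\mapsto z_\tau$. The carrier is $\chi[t]=\theta^\ell z_\tau$.

Put $m_{i\ell}=Q^{L-1-\ell}$ for $i=1,2$, and $m_{i\ell}=1$ for $i=3,4$. Define

$$
T_i[t]=\phi_i(z)^{m_{i0}+\dots+m_{i,L-1}}\;\psi_i(z)^{m_{i0}+\dots+m_{i,\ell-1}} .
$$

Then $T_i^+=T_i\psi_i(z)^{m_{i\ell}}$ at every phase, including the last. At each phase, $T_i$ is a polynomial in $z$ with constant term $1$. Let $C\ge4L$ bound the degrees of these polynomials.

At a fixed phase, $T_1$ and $T_2$ have no common complex root. Indeed, $f$ maps every root of $T_i$ to the root of $\phi_i$, for $i=1,2$. The resultant $\operatorname{Res}_z(T_1-X,T_2-Y)$ therefore has a nonzero constant term, and it vanishes when $X=T_1(z)$ and $Y=T_2(z)$. So there are an integer $J_0$ and real constants $\omega_{ab\ell}$ with

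$$
1=\sum_{1\le a+b\le J_0}\omega_{ab\ell}\,T_1^aT_2^b\qquad\text{at phase }\ell .\tag{4}
$$

Let $J$ be a large integer, let $D=20J$, and set

$$
\mathcal S=\{T_1^{a_1}T_2^{a_2}T_3^{a_3}T_4^{a_4}:\ 1\le a_1+a_2\le J_0,\ a_3+a_4\le J\}.
$$

Then $\nu=|\mathcal S|+2=O(J^2)$. By (4), at each phase, every $T_3^{a_3}T_4^{a_4}$ with $a_3+a_4\le J$ is a combination of members of $\mathcal S$. The coefficients are bounded independently of $J$.

*Step 2: The signals.* For $2\le j\le D+C$, write $f(z)^j=P_j+z^DR_j$ with $\deg P_j<D$. Thus $P_j=0$ for $j\ge D$, and $P_j=q^jz^j+O(z^{j+1})$ for $j<D$. The signals are

$$
v_{j\ell}=z^j1_\ell\quad(0\le\ell<L),\qquad w_{j\ell}=z^DR_j1_\ell\quad(1\le\ell<L).
$$

They satisfy

$$
v_{j,\ell+1}^+=v_{j\ell},\quad w_{j,\ell+1}^+=w_{j\ell},\quad w_{j1}^+=z^DR_j1_0,\quad v_{j0}^+=P_j1_{L-1}+w_{j,L-1}.\tag{5}
$$

All signals are $O(z^2)$, which gives (C4).

For $\sigma\in\mathcal S$, the ratio $\sigma^+/\sigma$ is, at phase $\ell$, a polynomial of degree at most $6J_0Q^{L-1}+12J$. This is at most $D$ for large $J$. The polynomial equals $1-\lambda_\sigma\theta^\ell z+O(z^2)$, where

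$$\lambda_\sigma=(1-q)Q^{L-1}(a_1/10+a_2/5)>0.$$

This proves (C1).

The sequences $\chi^+-\theta\chi=(f-qz)1_{L-1}$ and $\chi\chi^+$ lie in $V$. By (4), $V\subset\sum_{\sigma\in\mathcal S}\sigma V$. Next, each $\sigma-1$ telescopes into terms $\sigma'(T_i-1)$, where $\sigma'$ is a monomial dividing $\sigma$. For $1\le j<D$, the polynomial $(T_i-1)z^j$ involves only the powers $j+1,\dots,D+C$. Consequently,

$$
(\bar\sigma-1)z^j1_\ell\in\sum_{\sigma\in\mathcal S}\sigma\cdot\operatorname{span}\{v_{j'\ell}:j'>j\},\qquad1\le j<D.\tag{6}
$$

The case $j=1$ completes (C3).

*Step 3: Computing the powers of $f$ with small coefficients.* Treat $z,\phi_3,\phi_4$ as symbols of weights $1,2,2$. Call the sum of the absolute values of the coefficients of an expression its *mass*. Mass is submultiplicative.

Let $\Pi=\phi_1\phi_2=1+0.3z+0.02z^2$. Since $\phi_3^2-\phi_4^2=4z^2$,

$$
g=q+(1-q)\Big[\tfrac14z^2(\phi_3^2-\phi_4^2)\Pi-(\Pi-1)\Big].
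$$

This expression has weight at most $8$ and mass at most $\mu=q+0.98(1-q)<1$.

For $j\ge D$, it follows that $R_j=z^{j-D}g^j$ has an expression of weight at most $8D+9C$ and mass at most $\mu^D$. For $j<D$, the same weight bound holds because $\deg R_j<6D$.

Replace $z^2$ repeatedly by $(\phi_3-\phi_4)/2$, which increases neither weight nor mass. At phase $0$, we have $T_3=\phi_3^L$ and $T_4=\phi_4^L$. So each resulting monomial can be written as

$$
z^i\phi_3^{a}\phi_4^{b}\cdot T_3^{a_3}T_4^{a_4},\qquad i\le1,\quad a,b<L,
$$

where $a_3+a_4\le(8D+9C)/(2L)\le J$ for large $J$. The first factor is a polynomial in $z$ of degree less than $C$, with bounded coefficients.

Thus $z^DR_j1_0$ is a combination of products $\sigma v_{j'0}$ with $\sigma\in\mathcal S$ and $D\le j'\le D+C$. For $j\ge D$, the absolute values of its coefficients sum to at most $c\mu^D$, with $c$ independent of $J$.

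*Step 4: The spectral radius.* We put (5) into the form (C2) as follows. For $w_{j1}^+$, use Step 3. For the terms $v_{j\ell}$ and $q^jv_{j,L-1}$ in the update of a signal with the same index $j<D$, use $v=\bar\sigma v-(\bar\sigma-1)v$ together with (6). For all other terms, use (4).

The matrix $A$ is then block triangular, with three kinds of diagonal blocks.

- For each $j<D$, the signals $v_{j\ell}$ form a cycle with entries $1,\dots,1,q^j$. Its spectral radius is $\theta^j<\theta$.
- The signals $w_{j\ell}$ with $j<D$, and the signals $v_{j\ell}$ with $j\ge D$ and $\ell\ge1$, lie on no cycle.
- The remaining signals are $v_{j0}$ and $w_{j\ell}$ with $j\ge D$. After enlarging $c$, their row sums are at most $c\nu$, and those of the $w_{j1}$ are at most $c\nu\mu^D$. Every path of length $L$ in this block uses exactly one row $w_{j1}$. So the $L$-th power of its spectral radius is at most $(c\nu)^L\mu^D$.

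The last bound tends to zero as $J\to\infty$. A large fixed $J$ therefore gives (C2). ∎

Call a map $F:\mathbb R^N\to\mathbb R^N$ *local* if each component is a function of four coordinates and is affine in each of these four arguments separately. A coordinate may fill several arguments, so powers are allowed.

**Lemma 5.** Let $\xi[\tau+1]=F(\xi[\tau])$ with $F$ local. There is a circuit with $O_\varepsilon(N)$ signals, and with $\nu$ as in Lemma 4, that contains a signal $\omega$ supported on phase $0$ such that each $\omega[L\tau]$ is a positive multiple of $\xi_1[\tau]$.

*Proof:* We add signals to the circuit of Lemma 4, each supported on one phase. The list of a new signal consists of $\mathcal S$ and $(1\pm\eta)T_1$, for some sequence $\eta$ that may be zero. The average gain is unchanged, so (C3) persists. By (4), the next value of this signal can be any linear combination of new signals multiplied by $1$, $T_1$ or $\eta T_1$.

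We first build a multiplication gate. Its inputs at time $t$ are a pair of signals $(e_0,e_1)$ and a vector of signals $b$. It has two sequences $\eta_0,\eta_1$ of its own, which start at zero and change once per period. Write $\Pi_k=T_1[t+k]$.

In the first two steps, form for $j=0,1$

$$
b_j=(1-\eta_{1-j}^2)\Pi_0\Pi_1b,\qquad a_j^\pm=\pm(1\mp\eta_j)\Pi_1e_j .
$$

In the third step, and in no other, replace $\eta_j$ by

$$
\eta_j'=\eta_j+(1-\eta_j^2)\Pi_1\Pi_2e_j/\Pi_3 .
$$

Then

$$
(1\pm\eta_j')\Pi_3=(1\pm\eta_j)\Pi_2\,\big(\Pi_3/\Pi_2+a_j^\pm\big).\tag{7}
$$

Hence the gains $(1\pm\eta_j)T_1$ satisfy (C1), with $U$ equal to that of $T_1$ minus the signal $a_j^\pm$.

Also in the third step, form $\Pi_2b_j$ and $\eta_j\Pi_2b_j$. In the fourth step, multiply these by $\eta_j'\Pi_3$ and $\Pi_3$, respectively, and subtract. The result is

$$
\Pi_2\Pi_3(\eta_j'-\eta_j)b_j=(1-\eta_0^2)(1-\eta_1^2)\Pi_0\Pi_1^2\Pi_2^2\;e_jb .
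$$

The prefactor is the same for $j=0$ and $j=1$. So the gate returns a positive multiple of $(e_0,e_1)\otimes b$, provided that $|\eta_0|,|\eta_1|<1$.

At time $L\tau$, store a positive multiple $E_i[\tau]$ of $(1,\xi_i[\tau])$ for each $i$, starting from $E_i[0]=z_0^2(1,\xi_i[0])$. The pair $(1,F_i(\xi))$ is a linear function of the tensor product of four pairs $(1,\xi_{i'})$. Three successive gates, with delays for the waiting inputs, compute a positive multiple of this tensor product in twelve steps. Apply the linear function, delay the result to the end of the period, and multiply by a constant $\delta>0$ in the last step. This yields $E_i[\tau+1]$ and uses a bounded number of signals for each $i$.

The updates of the new signals involve only new signals. Their block of $A$ is nilpotent when $\delta=0$, so (C2) holds for a small fixed $\delta$.

While all $|\eta|<1$, we have $\|E[\tau+1]\|\le c\|E[\tau]\|^4$. The intermediate signals are $O(\|E[\tau]\|)$ when $\|E[\tau]\|\le1$. For small $z_0$, induction shows that all new signals remain $O(z_0^2)$ and that the last factor in (7) is positive. Hence $|\eta|<1$ at all times, and (C4) holds. Take $\omega$ to be the second entry of $E_1$. ∎

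## 5. State Observation Analysis

This section realizes a circuit as an epidemic and answers questions (ii) and (iii). The circuit drives one node so that a change in its state stays hidden until the signal $\omega$ becomes nonzero.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$, there is a constant $K_\varepsilon$ with the following property. Let $h>0$, and let $\xi[\tau]$ be an orbit of a local map on $\mathbb R^N$ with $\xi_1[0]=0$. Let $\tau_*$ be the first index with $\xi_1[\tau_*]\ne0$, or $\infty$ if there is none. Then there are an admissible two-virus model with at most $K_\varepsilon N$ nodes and an initial state $X$ such that

$$
h|\gamma_i^1-\gamma_i^2|\ge1-\varepsilon,\qquad0<s_i[0]\le\varepsilon\qquad\text{for all }i,\tag{8}
$$

and $W(X)=100\,\tau_*+3$.

*Proof:* Only the products $h\beta$ and $h\gamma$ enter (1), so we may take $h=1$. Use the circuit of Lemma 5. For each linear combination $v$ of signals that occurs below, fix one expansion, and let $\|v\|$ be the sum of the absolute values of its coefficients.

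*Step 1: Constants.* Put $\varsigma=\varepsilon/2$, $p_1=\theta/2$, $p_2=1-\theta/2$ and $\Delta=p_2-p_1$. Define

$$
u^1=\frac{(1-\chi)\chi^+-p_1\chi}{\Delta}+\omega,\qquad u^2=\chi-u^1 .\tag{9}
$$

By (C3), both belong to $\mathcal C$.

By (C2), (C3) and continuity of the spectral radius, there is a small $p\in(0,\theta/3)$ such that

$$
v_i^+-pv_i=\frac1\nu\sum_j\sigma_{ij}a_{ij},\qquad a_{ij}\in V,\tag{10}
$$

and the associated matrix has spectral radius below $\theta-p$. By Lemma 3, we can rescale the signals by positive constants so that $\|a_{ij}\|<\theta-p$. By (C3), we also have

$$
\chi^+-p\chi=\frac1\nu\sum_j\sigma_{ij}\big((\theta-p)\chi+b_{ij}\big),\qquad b_{ij}\in V.\tag{11}
$$

Choose $\kappa>0$ so small that $\alpha=\kappa(\theta-p)/\varsigma$ is less than half the coefficient of $\chi$ in each of $U_{ij},u^1,u^2$. Choose $\kappa_0>\max(\kappa,2)$ larger than twice each of these coefficients. Define $p_0\in(p,\theta)$ by

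$$\kappa_0(\theta-p_0)=\kappa(\theta-p).$$

Let $b_j'$ be the terms in (11) for $i=1$ when $p$ is replaced by $p_0$.

Now multiply all signals by one large constant. This leaves $\|a_{ij}\|$ unchanged. It makes $\|b_{ij}\|$, $\|b_j'\|$ and the norms of the signal parts of $U_{ij},u^1,u^2$ as small as we wish.

Finally, add a *seed* signal with $v_0[0]=\zeta$ and $v_0[t]=0$ for $t\ge1$. Give it the same gains, $U_{0j}$ and $b_{0j}$ as $v_1$, and set $a_{0j}=-pv_0/\sigma_{1j}[0]$. Then (10) holds for $i=0$, and $\|a_{0j}\|\le2p<\theta-p$.

*Step 2: The network.* A *cell* is a group of $\nu$ nodes in which one virus is *active* and the other is *passive*. Each cell below is built in two copies, one for each choice of active virus.

| Cell | Target | Retention | Active force at node $j$ |
|---|---|---|---|
| $(i,\pm)$, $0\le i\le K$ | $\kappa(\chi\pm v_i)$ | $p$ | $\alpha\chi+\frac\kappa\varsigma(b_{ij}\pm a_{ij})$ |
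| carrier | $\kappa_0\chi$ | $p_0$ | $\alpha\chi+\frac{\kappa_0}\varsigma b_j'$ |

Retention $p$ means that the active virus has healing rate $1-p$ and the passive virus has healing rate $p$. The carrier cell uses the gains of $v_1$. The passive force at node $j$ is $U_{ij}$ minus the active force. We will show that the average active level in each cell equals its target.

One further node, the *probe*, has healing rates $1-p_1$ and $1-p_2$. Its forces are

$$
u^1-\tfrac\alpha4(p_1+\chi[1])v_0,\qquad u^2+\tfrac\alpha4(p_2+\chi[1])v_0 .
$$

By Step 1, every prescribed force has the form $\lambda\chi+v$, with $v=\sum_l\lambda_lv_l$ and $\|v\|<\alpha\le\lambda$. It can be written as

$$
\sum_l\frac{|\lambda_l|}{\kappa}\cdot\kappa\big(\chi+\operatorname{sgn}(\lambda_l)v_l\big)+\frac{\lambda-\|v\|}{\kappa_0}\cdot\kappa_0\chi ,
$$

a nonnegative combination of targets. For a force of virus $k$, take each target from the copy in which $k$ is active, and divide its coefficient equally among the $\nu$ nodes of that cell. This defines the rates $\beta_{ij}^k$.

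The total incoming rate of a node is at most $2\alpha/\kappa+\frac12\le4\theta/\varepsilon+\frac12\le1$. The two healing rates at each node sum to $1$ and differ by at least $1-2\theta$.

In the seed cells $(0,\pm)$, set the measurement coefficient to $p$ for the active virus and to $1-p$ for the passive virus. Set all other measurement coefficients to $1$. The model is admissible and has $2\nu(2K+3)+1=O_\varepsilon(N)$ nodes.

*Step 3: The trajectories.* Define $X(\zeta)$ as follows.

- At node $j$ of a cell, $s[0]=\varsigma\sigma_{ij}[0]$, and the active level is the target at time $0$.
- The passive level is $\kappa\chi[0]$, except in the seed cells, where it is $\kappa\big(\chi[0]\mp\zeta p/(1-p)\big)$.
- At the probe, $s[0]=\varsigma$, $x^1[0]=\chi[0]+d$ and $x^2[0]=\chi[0]-d$, where $d=\varsigma\alpha\zeta/4$.

The recovered levels make the sums equal to one. By (C4), we can fix $z_0$ so small that $\chi<1$ and that $X(\zeta)$ satisfies Assumption 1 for all small $|\zeta|$. These states have the same $s[0]$ and satisfy (8). Put $X=X(0)$.

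We claim that, at all times, each cell node has $s=\varsigma\sigma_{ij}$ and each cell's average active level equals its target. If this holds at time $t$, then all forces have their prescribed values. By (C1), the susceptible levels are correct at time $t+1$. By (10) and (11), the next average in cell $(i,\pm)$ is

$$
p\kappa(\chi\pm v_i)+\frac\kappa\nu\sum_j\sigma_{ij}\big((\theta-p)\chi+b_{ij}\pm a_{ij}\big)=\kappa(\chi^+\pm v_i^+).
$$

The carrier cell is treated in the same way. This induction is purely algebraic and applies to every real $\zeta$.

*Step 4: The hidden difference.* Let $\delta$ denote the difference between the trajectories from $X(\zeta)$ and $X$, with $\zeta\ne0$. It vanishes outside the seed cells and the probe.

At a node of the seed cell $(0,\pm)$, the active and passive differences at time $0$ are $\pm\kappa\zeta$ and $\mp\kappa\zeta p/(1-p)$. They cancel in the output. The differences in new infections are $\mp p\kappa\zeta$ and $\pm p\kappa\zeta$. Hence all differences at this node vanish from time $1$ onward.

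At the probe, $\delta y[0]=0$. Writing $e=\delta s$, one step of (1) gives

$$
e[1]=-\Delta d,\qquad\delta x^1[1]=-\delta x^2[1]=-d\chi[1].
$$

For $t\ge1$, both trajectories receive the forces (9), so

$$
e^+=e(1-\chi),\qquad(\delta x^k)^+=p_k\,\delta x^k+eu^k .
$$

In particular, $e[t]\ne0$ for $t\ge1$. Substituting (9) shows that

$$
\delta x^1=-\delta x^2=\frac{e\chi}\Delta\quad\Longrightarrow\quad(\delta x^1)^+=-(\delta x^2)^+=\frac{(e\chi)^+}\Delta+e\omega .\tag{12}
$$

Let $t_*=L\tau_*$, the first time at which $\omega\ne0$. The premise of (12) holds for $1\le t\le t_*$, so $\delta y[t]=0$ for $t\le t_*+1$.

Whenever $t\ge1$ and $\delta x^1=-\delta x^2$, we have $\delta y^+=-\Delta\,\delta x^1+e\chi$. Therefore, if $t_*$ is finite,

$$
\delta y[t_*+2]=-\Delta\,e[t_*]\,\omega[t_*]\ne0 .\tag{13}
$$

Thus $W(X)\ge t_*+3$, and $W(X)=\infty$ if $\tau_*=\infty$.

*Step 5: There is no other ambiguity.* Consider any initial state with the same $s[0]$, $y[0]$ and $y[1]$ as $X$. We show that it equals some $X(\zeta)$. With $s[0]$ fixed, these two outputs are linear in the infection levels.

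The nodes of the non-seed cells receive input only from one another. At these nodes, $\delta y[0]=0$ gives $\delta x_i^2=-\delta x_i^1$. Then $\delta y[1]=0$ and (8) give

$$
(1-\varepsilon)|\delta x_i^1|\le\varepsilon\max_j|\delta x_j^1|,\tag{14}
$$

where the maximum is over these nodes. Since $\varepsilon<1/2$, their differences vanish.

Now take a node in the seed cell with active virus $k$ and sign $\pm$. Let $a$ be its active difference, and let $\bar a_{k,\pm}$ be the cell average of these differences. Its passive difference is $-pa/(1-p)$. The equation $\delta y[1]=0$ becomes

$$
(1-2p)a=p\,\bar a_{k,\mp}+(1-p)\,\bar a_{3-k,\pm}.
$$

So $a$ is constant on each of the four seed cells. The right side acts on these four values with the distinct eigenvalues $1$, $1-2p$, $2p-1$ and $-1$. The solutions therefore form a line, which is the one given by $X(\zeta)$.

Subtract that solution. Only a difference at the probe can remain, and it satisfies $\delta x^1+\delta x^2=0$ and $p_1\delta x^1+p_2\delta x^2=0$. Hence it is zero.

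When $t_*$ is finite, (13) excludes every $\zeta\ne0$, so $W(X)=t_*+3$. ∎

**Corollary 2.** Let $\varepsilon\in(0,1/2)$ and $h>0$.

(a) There is a finite admissible two-virus model with a segment of initial states that satisfy (8) and share the same $s[0]$. Their outputs agree at all times, while their infection levels are pairwise different at all times.

(b) There is a finite admissible two-virus model, with all $c_i^k=1$, that has two trajectories with identical outputs and the following property. At one node, virus 1 is always absent in the first trajectory and always present in the second. Here the initial susceptible levels are at most $\varepsilon$ and differ at that node.

*Proof:* Use Theorem 2 with $N=1$ and $F=0$, so that $\omega=0$. Step 4 gives (a).

For (b), delete the seed cells and the terms containing $v_0$. Put $a=\varsigma\chi[0]/\Delta$, and start the probe at $(s,x^1,x^2)=(0,0,a)$ or at $(\varsigma,a,0)$. The premise of (12) then holds for all $t\ge0$. In the first trajectory $x^1=0$, and in the second $x^1=e\chi/\Delta>0$. ∎

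**Corollary 3.** Let $\varepsilon\in(0,1/2)$, $h>0$ and $n\ge6K_\varepsilon$. There are an admissible two-virus model on $n$ nodes and an initial state $X$ satisfying (8) such that

$$
\operatorname{tow}\big(\lfloor n/(6K_\varepsilon)\rfloor\big)<W(X)<\infty .
$$

*Proof:* A *clock of period $P\ge2$* is a $0/1$ sequence that equals $1$, or *ticks*, exactly at the indices $\tau_0,\tau_0+P,\tau_0+2P,\dots$. Given such a clock $b$, put $M=2^{P-1}$ and $\varpi=e^{2\pi\mathrm i/M}$. Add a complex variable $Z$ and real variables $w,u,b'$, with

$$
\begin{aligned}
Z^+&=Z+b(\varpi-1)Z,& w^+&=b\operatorname{Re}Z+(1-b)(2w^2-1),\\
u^+&=b+(1-b)u(1+w)/2,& (b')^+&=bu .
\end{aligned}
$$

Start from $Z[0]=\varpi$ and $w[0]=u[0]=b'[0]=0$.

At the first tick, $u=0$. Just after the $j$-th tick, $w=\cos(2\pi j/M)$ and $u=1$. At the next tick, therefore,

$$
u=\prod_{l=0}^{P-2}\cos^2(2^l\pi j/M).
$$

This product is $1$ if $M$ divides $j$. Otherwise, one of its angles is an odd multiple of $\pi/2$, and the product is $0$. Hence $b'$ is a clock of period $PM\ge2^P$, whose first tick comes after index $PM$.

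Begin with the clock $b^+=1-b$, $b[0]=0$, and repeat the construction $k$ times. We obtain a local map in $5k+1$ real variables whose last clock first ticks at a finite index greater than $\operatorname{tow}(k)$.

Apply Theorem 2 with this clock as $\xi_1$ and $k=\lfloor n/(6K_\varepsilon)\rfloor$. Add isolated nodes satisfying (8) to reach $n$ nodes. Their levels are determined by two outputs. ∎

**Remark 2.** For a fixed two-virus model, Lemma 2 extends by continuity to a neighborhood of $s[0]=0$. Corollary 2(a) shows that the gap between the healing rates does not control the size of that neighborhood. If $c_i^1=c_i^2$ at every node, the argument in (14) gives $W(X)\le2$ under (8). Thus Theorem 2 needs unequal measurement coefficients at some nodes. Corollary 2(b) shows that equal coefficients do not rescue observability when $s[0]$ is unknown.

**Remark 3.** In Corollary 2(b), every estimator driven by $y$ returns the same value for a level that is zero and a level that is positive. Convergence of an observer's absolute error therefore cannot be strengthened to a relative guarantee for all admissible models.

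## 6. Conclusion

This paper has shown that distinct healing rates do not make the networked competitive SIR model observable once susceptible individuals are present and are not monitored over time. On the infinite line, different viruses can generate the same symptom wave at arbitrarily fine sampling. On finite two-virus networks, the window of two measurements at $s[0]=0$ can become a tower of exponentials, or infinite, at arbitrarily small known susceptible levels.

The networks of Theorem 2 are worst-case constructions. The constant $K_\varepsilon$ is enormous, the graphs are not strongly connected, and at each node one virus has $h\gamma$ close to $1$. We have not determined whether exact permanent ambiguity also occurs on finite, strongly connected, finely sampled two-virus networks.
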